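# Fair Submodular Cover with Many Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Xing, Zhou and Crawford showed that proportional quotas on one protected attribute do not make submodular cover harder to approximate: value $(1-\varepsilon)\tau$ is reached with about $L=\ln(1/\varepsilon)$ times the optimal number of elements. We ask how many attributes can be balanced simultaneously at this price. For $r$ attributes whose combinations all have enough elements, we prove that the optimal size ratio is $(1+o(1))B$, where $B\ge L$ solves
$$B\ln(B/L)-B+L=\ln r .$$
The error term vanishes as $\varepsilon\to0$, uniformly in $r$. The algorithm meets every quota exactly, and the lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Thus the ratio remains $(1+o(1))\ln(1/\varepsilon)$ precisely when $r=(1/\varepsilon)^{o(1)}$. The same bound holds, with no assumption on the instance, for bicriteria submodular maximization over any $r$ matroids. The main tool is a rounding procedure whose loss shrinks the argument of the multilinear extension rather than its value.

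## 1 Introduction

A data summary or a committee is rarely asked to be representative in only one respect. It may have to be balanced by gender, by age and by language at once. Each attribute partitions the candidates, and groups of different attributes overlap.

Chen, Xing, Zhou and Crawford [CXZC24] introduced Fair Submodular Cover for a single attribute. They scale up the quotas, find a fractional solution, and round it in a matroid. Matroid rounding loses nothing, so they recover the ratio $\ln(1/\varepsilon)$ of unconstrained submodular cover. With two attributes the constraint is a matroid intersection, and this rounding is unavailable. We determine when their conclusion survives and what replaces it otherwise.

**Fair submodular cover with $r$ attributes ($r$-FSC).** The input is a monotone submodular function $f:2^U\to\mathbb R_{\ge0}$, a threshold $\tau$, and $r$ partitions $\{U^i_c\}_c$ of $U$, for $i\in[r]$. Each group has proportions $0\le p^i_c\le q^i_c\le1$. A set $S$ is *fair* if
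$$p^i_c|S|\le|S\cap U^i_c|\le q^i_c|S|\qquad\text{for all } i,c .$$
Let $OPT$ be a smallest fair set of value at least $\tau$, which we assume exists. A $(\beta,1-\varepsilon)$-bicriteria algorithm returns, with probability at least $2/3$, a fair set $S$ with $|S|\le\beta|OPT|$ and $f(S)\ge(1-\varepsilon)\tau$. The number of groups per attribute is unrestricted.

As in [CXZC24], there must be enough elements to form a larger fair set. We call an instance *$\beta$-rich* if every *cell* $U^1_{c_1}\cap\dots\cap U^r_{c_r}$ has at least $\beta|OPT|\min_i q^i_{c_i}$ elements. Some such assumption is necessary even for $r=1$ (Appendix D).

**Our contributions.** Put $L=\ln(1/\varepsilon)$ and
$$h(b,\lambda)=b\ln(b/\lambda)-b+\lambda\qquad(b\ge\lambda>0).$$
Let $B=B(r,\varepsilon)\ge L$ solve $h(B,L)=\ln r$. This is the Chernoff estimate for the largest of $r$ Poisson variables of mean $L$:

| Number of attributes | $B(r,\varepsilon)$ |
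|---|---|
| $\ln r=o(L)$ | $(1+o(1))L$ |
| $r=1/\varepsilon$ | $eL$ |
| $\ln r=\omega(L)$ | $(1+o(1))\ln r/\ln\big((\ln r)/L\big)$ |

- (i) For any $r$ matroids, we find a set that has $1-\varepsilon$ times the value of the best common independent set and splits, in each matroid, into $(1+o(1))B$ independent sets (Theorem 3). This gives a $((1+o(1))B,1-\varepsilon)$-bicriteria algorithm for rich instances of $r$-FSC (Theorem 1).
- (ii) We give a rounding procedure for arbitrary down-closed constraints (Theorem 2). Suppose that independent sampling from $y$ obstructs each element with probability at most $\theta$. Contention resolution then guarantees $1-\theta$ times the value of $y$. Our procedure guarantees the value of $(1-\theta)y$, and this loss can be undone in advance by scaling $y$.
- (iii) We prove that the ratio $(1-o(1))B$ is necessary, already for coverage functions and upper quotas (Theorem 4 and Corollary 5).

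### 1.1 Related Work

For one attribute, Chen, Chen and Crawford [CCC26] give a discrete algorithm with size ratio $(1+L)/\ln2$. Feldman and Kuhnle [FK25] obtain the ratio $\lceil L\rceil$ for one matroid, and $L$ for fractional solutions in solvable down-closed convex sets. Overlapping quotas at a fixed solution size were studied by Celis, Huang and Vishnoi [CHV18]. Chekuri et al. [CRSVZ26] prove nearly logarithmic conditional hardness for the related problem over common bases of two matroids.

For $r\ge2$ matroids, known results give bicriteria bounds in two ways.

The first is to repeat an $\alpha$-approximation, which yields the ratio $L/\ln\frac1{1-\alpha}$. The best known polynomial-time values are $\alpha\approx1/2$ for $r=2$ [LSV10] and $\alpha\approx2/r$ for large $r$ [ST26]. They give about $1.44L$ and $rL/2$, respectively. Inamdar [Ina27] obtains $\alpha\approx1-1/e$, in time exponential in the rank.

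The second is to apply contention resolution [CVZ14] to the fractional solution. Every element must then survive with probability $1-O(\varepsilon)$. Even for a single capacity constraint, this requires a ratio of about $eL$.

Our ratio is $(1+o(1))L$ for every fixed $r$. We know of no earlier polynomial-time algorithm achieving this for any $r\ge2$, and of no earlier tight bound jointly in $r$ and $\varepsilon$.

Our proofs borrow several ideas.

- Comparing a distribution with a product distribution on all submodular functions is the *submodular dominance* of Qiu and Singla [QS22]. Gibbs distributions have been used to round submodular matchings [HMY26].
- Our Markov chain is a loss network, and Lemma 4 is related to Whitt's bound on blocking probabilities [Whi85]. We prove it by Barbour's generator method [Bar88]. The use of an unmixed chain follows the locally stationary distributions of Liu et al. [LMRRW24].
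- Lemma 2 uses the chain decomposition of Feldman, Svensson and Zenklusen [FSZ16] and its extension to matroid unions by Alon et al. [AGP+25]. We obtain the exponent $h$ from a Hamming-distance inequality in percolation theory [Gri06, §2.5].
- The lower bound combines Feige's coverage gadget [Fei98], whose binomial loads were exploited in [BFGG20], with random sparsification in the style of [Tre01].

### 1.2 Preliminaries

Let $n=|U|$, $\Delta f(S,s)=f(S\cup\{s\})-f(S)$ and $d=\max_s\Delta f(\emptyset,s)$. Functions and matroids are given by value and independence oracles. Real arithmetic and uniform random numbers have unit cost, and running times are in expectation.

We regard $z\in\mathbb N^U$ as a multiset. We write $z+s$ for $z$ with one more copy of $s$, and set $f(z)=f(\operatorname{supp}z)$. For any vector, $z(A)=\sum_{s\in A}z_s$ and $|z|=z(U)$. For $y\ge0$, the multiset $\mathrm{Poi}(y)$ has independent Poisson coordinates with means $y_s$. Define
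$$\Phi(y)=\mathbb E f(\mathrm{Poi}(y)),\qquad\text{so that}\qquad\partial_s\Phi(y)=\mathbb E\,\Delta f(\mathrm{Poi}(y),s).$$
This is the multilinear extension evaluated at $(1-e^{-y_s})_s$.

The independence polytope of a matroid $\mathcal M$ is $P(\mathcal M)$. For integer $\beta$, we have $\mathbf 1_S\in\beta P(\mathcal M)$ exactly when $S$ is a union of $\beta$ independent sets.

**Definition 1.** Given matroids $\mathcal M_1,\dots,\mathcal M_r$ on $U$, let $\mathrm{opt}$ be the largest value of a common independent set. A *$(1-\varepsilon,\beta)$-bicriteria algorithm for $r$ matroids* always returns $S$ with $\mathbf 1_S\in\beta P(\mathcal M_i)$ for all $i$. With probability at least $2/3$, it achieves $f(S)\ge(1-\varepsilon)\mathrm{opt}$.

For a partition $\{U_c\}$ and integers $0\le l_c\le u_c$ with $\sum_c l_c\le\kappa$, the sets satisfying
$$|S\cap U_c|\le u_c\ \text{ for all } c,\qquad\sum_c\max\{|S\cap U_c|,l_c\}\le\kappa\tag{1}$$
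are the independent sets of the *fairness matroid* [EMN+20].

The function $h$ is homogeneous of degree one, and $h(b,\lambda)=\int_\lambda^b\frac{b-t}{t}\,dt$. Splitting the integral gives
$$h(b,\lambda)\ge h(a,\lambda)+\frac{(b-a)^2}{2b}\qquad(\lambda\le a\le b).\tag{2}$$

## 2 Conversion Algorithm for $r$-FSC

We first reduce cover to maximization, adapting the guess-and-pad conversion of [CXZC24]. Trying every size lets us round the quotas inward, which makes the output exactly fair.

**Algorithm 1: `convert-multi`**

For $\kappa=0,1,\dots,n$, do the following. If a step cannot be carried out, move to the next $\kappa$.

1. Set $l^i_c=\lceil p^i_c\kappa\rceil$ and $u^i_c=\lfloor q^i_c\kappa\rfloor$. Require $l^i_c\le u^i_c$ and $\sum_c l^i_c\le\kappa\le\sum_c u^i_c$.
2. Run a $(1-\varepsilon,\beta)$-bicriteria algorithm on the $r$ fairness matroids, obtaining $S$.
3. Choose integer targets $n^i_c$ with $\max\{|S\cap U^i_c|,\beta l^i_c\}\le n^i_c\le\beta u^i_c$ and $\sum_c n^i_c=\beta\kappa$ for each $i$.
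4. While $|S|<\beta\kappa$, choose in each attribute a group that is below its target, and add a new element of the resulting cell.
5. If $f(S)\ge(1-\varepsilon)\tau$, return $S$.

**Theorem 1.** *Let $\beta$ be a positive integer. With at most $n+1$ calls, `convert-multi` turns a $(1-\varepsilon,\beta)$-bicriteria algorithm for $r$ matroids into a $(\beta,1-\varepsilon)$-bicriteria algorithm for $\beta$-rich instances of $r$-FSC.*

The proof is in Appendix A.

## 3 Bicriteria Algorithm for $r$ Matroids

We describe the rounding procedure and then apply it to matroids. The proofs are in Appendix B.

### 3.1 Rounding with a Loss Network

Let $\mathcal D\subseteq\mathbb N^U$ be nonempty and down-closed, with a membership oracle and with $|z|\le K$ for all $z\in\mathcal D$. The following procedure lets elements arrive and depart at random. It never queries $f$.

**Algorithm 2: `loss-round`$(\mathcal D,y,T)$**

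1. Start at $z=0$ and choose $t\in[0,T]$ uniformly.
2. Run the following process for time $t$. Copies of each $s$ arrive at rate $y_s$ and are accepted if $z+s\in\mathcal D$. Each accepted copy departs at rate $1$.
3. Return the final state $Z$.

The expected number of events is at most $T(|y|+K)$.

**Theorem 2.** *Let $\theta\in[0,1]$. Suppose that every $s\in U$ has an increasing event $A_s\subseteq\mathbb N^U$ such that $\Pr[\mathrm{Poi}(y)\in A_s]\le\theta$, and $z+s\in\mathcal D$ whenever $z\in\mathcal D\setminus A_s$. Then $Z\in\mathcal D$, and for every monotone submodular $f$,*
$$\mathbb E f(Z)\ge\Phi((1-\theta)y)-d\,(1+|y|)\sqrt{|y|(|y|+K)/T}.$$

No bound on the mixing time is needed. The theorem lets us take $\theta\approx1/L$, whereas contention resolution needs $\theta\approx e^{-L}$.

### 3.2 Continuous Algorithm for $r$ Matroids

Delete every element that is a loop in some $\mathcal M_i$, so that $d\le\mathrm{opt}$. Let $P=\bigcap_iP(\mathcal M_i)$. The first lemma is the known guarantee of measured continuous greedy [FNS11, FK25], written in Poisson coordinates.

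**Lemma 1.** *For an integer $t\ge1$ and $\eta,\xi\in(0,1)$, one can find $x\in P$ in time $\mathrm{poly}(n,r,t,1/\eta,\log(1/\xi))$ such that $\Phi(tx)\ge(1-e^{-t}-\eta)\mathrm{opt}$ with probability at least $1-\xi$.*

Fix an integer $\beta$. For a matroid $\mathcal N$ on $E$ with rank function $\rho$, define
$$R_{\mathcal N}(z)=\min_{A\subseteq E}\{\beta\rho(A)+z(E\setminus A)\}.\tag{3}$$
By the matroid union theorem [Sch03, Ch. 42], this is the rank of the multiset $z$ in the $\beta$-fold union of $\mathcal N$, where copies of an element are parallel in $\mathcal N$. It is computable in polynomial time, and $R_{\mathcal N}(z)=|z|$ exactly when $z\in\beta P(\mathcal N)$.

Say that $z$ *blocks* $s$ in $\mathcal N$ if $R_{\mathcal N}(z+s)=R_{\mathcal N}(z)$. By submodularity of rank, this is an increasing event. Some elements may be blocked very often. The next lemma removes this difficulty by tightening the matroid.

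**Lemma 2.** *Let $\mathcal M$ be loopless, $x\in P(\mathcal M)$, $0<\lambda<\beta$ and $\delta\ge e^{-h(\beta,\lambda)}$. In time $\mathrm{poly}(n,\beta,1/\delta,\log(1/\xi))$ one can construct a matroid $\mathcal M'$ on $U$ with $P(\mathcal M')\subseteq P(\mathcal M)$ such that, with probability at least $1-\xi$,*
$$\Pr[\mathrm{Poi}(\lambda x)\text{ blocks } s\text{ in }\mathcal M']\le3\delta\qquad\text{for all } s\in U.$$

Set $\lambda=\lceil L\rceil+2$. Let $\beta(r,\varepsilon)$ be the least integer $\beta>\lambda$ with
$$h(\beta,\lambda)\ge\ln(3r\lambda).$$

**Algorithm 3: `loss-greedy-bi`**

1. Obtain $x$ from Lemma 1 with $t=\lambda-1$, $\eta=\varepsilon/20$ and $\xi=1/10$.
2. Obtain each $\mathcal M'_i$ from Lemma 2 with $\beta=\beta(r,\varepsilon)$, $\delta=1/(3r\lambda)$ and $\xi=1/(10r)$.
3. Set $\mathcal D=\mathbb N^U\cap\bigcap_i\beta P(\mathcal M'_i)$ and $T=3200(\beta n)^4/\varepsilon^2$.
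4. Run `loss-round`$(\mathcal D,\lambda x,T)$ independently $\lceil6(n+1)/\varepsilon\rceil$ times. Return the support of the best outcome.

**Theorem 3.** *For all $r\ge1$ and $\varepsilon\in(0,1)$, `loss-greedy-bi` is a $(1-\varepsilon,\beta(r,\varepsilon))$-bicriteria algorithm for $r$ matroids. It runs in time $\mathrm{poly}(n,r,1/\varepsilon)$.*

## 4 Hardness of $r$-FSC

The lower bound is governed by the same function $h$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Fix $r\ge1$ and $\varepsilon\le e^{-10}$, and put $\mu=\lfloor L-\ln L\rfloor-1$. Suppose that either*

- *(a) $\beta<\mu-2$, or*
- *(b) $\beta<b$ for some integer $b>\mu$ with $h(b,\mu)+C\ln b\le\ln r$.*

*Then $r$-FSC has no polynomial-time $(\beta,1-\varepsilon)$-bicriteria algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for coverage functions, with all $p^i_c=0$, on instances that are $\beta'$-rich for any prescribed constant $\beta'$.*

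Together, the theorems locate the threshold.

**Corollary 5.** *There are absolute constants $C'$ and $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and all $r\ge1$, with $\zeta=\sqrt{(\ln L)/L}$. On $\beta(r,\varepsilon)$-rich instances, $r$-FSC has a polynomial-time bicriteria algorithm with value ratio $1-\varepsilon$ and size ratio*
$$\beta(r,\varepsilon)\le(1+C'\zeta)\,B(r,\varepsilon).$$
*It has none with size ratio $(1-C'\zeta)B(r,\varepsilon)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

By Theorem 1, the lower bound also applies to $r$ matroids, so Theorem 3 is asymptotically optimal as well. The proofs are in Appendix C.

## A Appendix for Section 2

**Proof of Theorem 1.** Padding never exceeds a target, and the targets of each attribute sum to $\beta\kappa$. A returned set therefore has size $\beta\kappa$ and meets every target exactly. It is fair because
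$$p^i_c\beta\kappa\le\beta l^i_c\le n^i_c\le\beta u^i_c\le q^i_c\beta\kappa .$$
It remains to show that the iteration $\kappa=|OPT|$ succeeds with probability at least $2/3$.

The counts $|OPT\cap U^i_c|$ are integers, so they lie in $[l^i_c,u^i_c]$. Hence Step 1 passes and $OPT$ is independent in all $r$ fairness matroids. Step 2 then gives $f(S)\ge(1-\varepsilon)\tau$ with probability at least $2/3$.

The left sides of (1) are convex functions of the incidence vector. So (1) holds throughout the matroid polytope, and in particular at $\mathbf 1_S/\beta$. The numbers $\max\{|S\cap U^i_c|,\beta l^i_c\}$ are thus at most $\beta u^i_c$, and their sum over $c$ is at most $\beta\kappa\le\sum_c\beta u^i_c$. Hence the targets exist.

While $|S|<\beta\kappa$, every attribute $i$ has a group $c_i$ below its target. The corresponding cell contains fewer than $\min_i n^i_{c_i}\le\beta\kappa\min_i q^i_{c_i}$ elements of $S$. By richness it has an unused element. So Step 4 completes, and by monotonicity it does not decrease $f$. ∎

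## B Appendix for Section 3

### B.1 Proof of Theorem 2

We may discard elements with $y_s=0$. For a distribution $\nu$ on $\mathcal D$, define its *imbalance*
$$I(\nu)=\sum_{(z,s):\,z+s\in\mathcal D}\big|y_s\nu(z)-(z_s+1)\nu(z+s)\big| .$$
We show that the output has small imbalance, and that this property alone implies the theorem.

**Lemma 3.** *The law $\nu$ of $Z$ satisfies $I(\nu)\le\sqrt{|y|(|y|+K)/T}$.*

*Proof.* The chain is finite, irreducible, and reversible with respect to $\pi(z)\propto\prod_s y_s^{z_s}/z_s!$. Let $\nu_t$ be its law at time $t$, and let $Q(t)=\mathrm{KL}(\nu_t\|\pi)\ge0$. The normalizing constant of $\pi$ is at most $e^{|y|}$, so $Q(0)\le|y|$.

For $t>0$ and each pair with $z+s\in\mathcal D$, put $a=y_s\nu_t(z)$ and $b=(z_s+1)\nu_t(z+s)$. Summing over these pairs,
$$-Q'(t)=\sum(a-b)\ln\frac ab\ \ge\ \sum\frac{(a-b)^2}{a+b}\ \ge\ \frac{I(\nu_t)^2}{|y|+K}.$$
The last step is Cauchy–Schwarz, with $\sum a\le|y|$ and $\sum b\le K$. Hence $\int_0^TI(\nu_t)^2dt\le|y|(|y|+K)$. Since $\nu=\frac1T\int_0^T\nu_t\,dt$ and $I^2$ is convex, the claim follows. ∎

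The next lemma says that reweighting by a decreasing function cannot make an increasing event much more likely than it is under independent sampling.

**Lemma 4.** *Let $Z$ have any law $\nu$ on $\mathcal D$. Let $g:\mathbb N^U\to[0,d]$ be nonincreasing, let $A$ be an increasing event, and put $p=\Pr[\mathrm{Poi}(y)\in A]$. Then*
$$\mathbb E[g(Z)\mathbf 1_A(Z)]\le p\,\mathbb E g(Z)+d\,I(\nu).$$

*Proof.* Let $X^z_t$ be the process of Algorithm 2, started at $z$, in which every arrival is accepted. Its generator is
$$\mathcal G\psi(z)=\sum_s y_s\big(\psi(z+s)-\psi(z)\big)+\sum_s z_s\big(\psi(z-s)-\psi(z)\big).$$
The state $X^z_t$ consists of the initial copies, each surviving with probability $e^{-t}$, and an independent $\mathrm{Poi}((1-e^{-t})y)$. Thus $|\Pr[X^z_t\in A]-p|\le(|z|+|y|)e^{-t}$, and we may define
$$\psi(z)=\int_0^\infty\big(\Pr[X^z_t\in A]-p\big)\,dt .$$
The backward equation gives $\mathcal G\psi=p-\mathbf 1_A$.

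Couple $X^{z+s}_t$ with $X^z_t$ so that they differ by one copy of $s$ until that copy departs. Since $A$ is increasing,
$$0\le\psi(z+s)-\psi(z)\le\int_0^\infty e^{-t}dt=1 .$$
Put $w=g\nu$ on $\mathcal D$ and $w=0$ elsewhere. Reindexing the departure terms gives
$$p\,\mathbb Eg(Z)-\mathbb E[g(Z)\mathbf 1_A(Z)]=\sum_zw(z)\,\mathcal G\psi(z)=\sum_{z,s}\big[y_sw(z)-(z_s+1)w(z+s)\big]\big(\psi(z+s)-\psi(z)\big).$$
If $z+s\notin\mathcal D$, the square bracket is nonnegative. Otherwise, since $g(z)\ge g(z+s)$, it is at least
$$g(z+s)\big[y_s\nu(z)-(z_s+1)\nu(z+s)\big].$$
The whole sum is therefore at least $-d\,I(\nu)$. ∎

**Proof of Theorem 2.** We interpolate between independent sampling and $Z$. Put $\bar y=(1-\theta)y$. For $t\in[0,1]$, let $z^{(t)}$ retain each copy in $z$ independently with probability $t$. Define
$$G(t)=\mathbb E f\big(Z^{(t)}+\mathrm{Poi}((1-t)\bar y)\big),$$
with the two summands independent. Then $G(0)=\Phi(\bar y)$ and $G(1)=\mathbb Ef(Z)$.

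For fixed $t$, let
$$g_s(z)=\mathbb E\,\Delta f\big(z^{(t)}+\mathrm{Poi}((1-t)\bar y),\,s\big).$$
By monotonicity and submodularity, $g_s$ is nonincreasing with values in $[0,d]$. Differentiating in the retention probability of each copy and in each Poisson mean gives
$$G'(t)=\sum_{(z,s):\,z+s\in\mathcal D}(z_s+1)\nu(z+s)\,g_s(z)-\sum_s\bar y_s\,\mathbb Eg_s(Z).$$
By the definition of imbalance, the first sum is at least
$$\sum_{(z,s):\,z+s\in\mathcal D}y_s\nu(z)g_s(z)-d\,I(\nu)\ \ge\ \sum_sy_s\,\mathbb E\big[g_s(Z)\mathbf 1\{Z\notin A_s\}\big]-d\,I(\nu).$$
By Lemma 4, each expectation on the right is at least $(1-\theta)\mathbb Eg_s(Z)-d\,I(\nu)$. Therefore $G'(t)\ge-d(1+|y|)I(\nu)$. Integrate over $[0,1]$ and apply Lemma 3. ∎

### B.2 Proof of Lemma 1

Let $\sigma=1/\lceil3n^2/\eta\rceil$. Start at $w=0$ and repeat the following $t/\sigma$ times. Estimate each $\partial_s\Phi(w)$ to within $\sigma d$ by sampling. Find $v\in P$ maximizing the inner product with the estimated gradient, using the ellipsoid method. Replace $w$ by $w+\sigma v$. At the end, $x=w/t$ lies in $P$.

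The samples lie in $[0,d]$. By Hoeffding's inequality, polynomially many of them make all estimates accurate with probability at least $1-\xi$.

For an optimal set $O$, monotonicity and submodularity give $\langle\nabla\Phi(w),\mathbf 1_O\rangle\ge\mathrm{opt}-\Phi(w)$. Hence $\langle\nabla\Phi(w),v\rangle\ge\mathrm{opt}-\Phi(w)-2n\sigma d$. All second partial derivatives of $\Phi$ lie in $[-d,0]$, so
$$\mathrm{opt}-\Phi(w+\sigma v)\le(1-\sigma)\big(\mathrm{opt}-\Phi(w)\big)+3\sigma^2n^2d .$$
The final gap is at most $e^{-t}\mathrm{opt}+3\sigma n^2d\le(e^{-t}+\eta)\mathrm{opt}$. ∎

### B.3 Proof of Lemma 2

We first show that a basis cannot be built entirely from elements that are often blocked. In this lemma, contracted elements remain in the ground set as loops. Loops do not affect (3).

**Lemma 5.** *Let $s_1,\dots,s_m$ be a basis of $\mathcal N$, with $m\ge1$, and put $\mathcal N_j=\mathcal N/\{s_1,\dots,s_j\}$. If $x\in P(\mathcal N)$ and $0<\lambda<\beta$, then for some $j$,*
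$$\Pr[\mathrm{Poi}(\lambda x)\text{ blocks } s_j\text{ in }\mathcal N_{j-1}]\le e^{-h(\beta,\lambda)}.$$

*Proof.* Write $R_j=R_{\mathcal N_j}$, and define
$$H_j(z)=R_{j-1}(z+\beta s_j)-R_{j-1}(z).$$
In formula (3) for $R_{j-1}(z+\beta s_j)$, adding $s_j$ to $A$ never increases the expression. The same holds in the formula for $R_j(z)$. Comparing the two minima over sets containing $s_j$ gives $R_{j-1}(z+\beta s_j)=\beta+R_j(z)$. Since $R_m=0$, the sum of the $H_j$ telescopes:
$$\sum_jH_j(z)=\beta m-R_0(z)\ge\beta m-|z|.\tag{4}$$

Let $A_j$ be the event that $z$ blocks $s_j$ in $\mathcal N_{j-1}$. On $A_j$ we have $H_j=0$, by submodularity of rank. Adding one copy to $z$ lowers $H_j$ by at most one, so $|z|+H_j(z)$ is nondecreasing.

Let $X=\mathrm{Poi}(tx)$ and $p_j(t)=\Pr[X\in A_j]$. Harris's inequality states that nondecreasing functions of independent variables have nonnegative covariance. Differentiating the Poisson weights and applying it to $|X|+H_j(X)$ and $\mathbf 1_{A_j}$, we get
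$$t\,p_j'(t)=\operatorname{Cov}(|X|,\mathbf 1_{A_j})\ge-\operatorname{Cov}(H_j(X),\mathbf 1_{A_j})=p_j(t)\,\mathbb EH_j(X).$$
We may assume that every $p_j(\lambda)$ is positive. Divide by $t\,p_j(t)$, integrate over $[\lambda,\beta]$, and sum over $j$. Using $p_j(\beta)\le1$, inequality (4) and $|x|\le m$, we obtain
$$\sum_j\ln\frac1{p_j(\lambda)}\ge\int_\lambda^\beta\frac{m(\beta-t)}t\,dt=m\,h(\beta,\lambda).$$
Some term on the left is therefore at least $h(\beta,\lambda)$. ∎

**Proof of Lemma 2.** We build a chain $U=E_0\supsetneq E_1\supsetneq\dots\supsetneq\emptyset$. All blocking probabilities below refer to $\mathrm{Poi}(\lambda x)$ restricted to the current ground set. Each is estimated by sampling. There are $O(n^3)$ estimates, and we take enough samples that all are within $\delta$ with probability at least $1-\xi$.

Given $E_j\ne\emptyset$, let $\mathcal N=\mathcal M|E_j$ and $J=\emptyset$. While some $s\in E_j\setminus\operatorname{span}_{\mathcal N}(J)$ has estimated blocking probability above $2\delta$ in $\mathcal N/J$, add it to $J$. Then set $E_{j+1}=\operatorname{span}_{\mathcal N}(J)$.

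Suppose the estimates are accurate. Each added element had true blocking probability above $\delta$, so $J$ is not a basis by Lemma 5. Hence $E_{j+1}\ne E_j$. If equality occurs, an estimate was inaccurate, and we return $\mathcal M$. By the stopping rule, every $s\in E_j\setminus E_{j+1}$ is blocked in $(\mathcal M|E_j)/E_{j+1}$ with probability at most $3\delta$.

Let $\mathcal M'=\bigoplus_j(\mathcal M|E_j)/E_{j+1}$. By the definition of contraction, its independent sets are independent in $\mathcal M$. Formula (3) is additive over direct sums, so an element is blocked in $\mathcal M'$ exactly when it is blocked in its own summand. ∎

### B.4 Proof of Theorem 3

Every outcome satisfies $\mathbf 1_{\operatorname{supp}Z}\le Z\in\beta P(\mathcal M_i)$, so the output is always feasible. The running time is polynomial because $\beta=O(\lambda+\log r)$.

Steps 1 and 2 succeed with probability at least $0.8$. Condition on this. Let $A_s$ be the increasing event that $s$ is blocked in at least one $\mathcal M'_i$. Under $\mathrm{Poi}(\lambda x)$ it has probability at most $3r\delta=1/\lambda$. If $z\in\mathcal D\setminus A_s$, then $R_{\mathcal M'_i}(z+s)=|z|+1$ for all $i$, so $z+s\in\mathcal D$.

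Apply Theorem 2 with $y=\lambda x$, $\theta=1/\lambda$ and $K=\beta n$. Since $|y|\le\beta n$, our choice of $T$ makes the error at most $\varepsilon d/20$. As $\lambda-1\ge L+1$,
$$\mathbb Ef(Z)\ge\Phi((\lambda-1)x)-\frac{\varepsilon d}{20}\ge\Big(1-\frac\varepsilon e-\frac\varepsilon{10}\Big)\mathrm{opt}\ge\Big(1-\frac\varepsilon2\Big)\mathrm{opt}.$$
Also $f(Z)\le f(\emptyset)+nd\le(n+1)\mathrm{opt}$. So each run reaches $(1-\varepsilon)\mathrm{opt}$ with probability at least $\varepsilon/(2(n+1))$. All runs fail with probability at most $e^{-3}$, and the overall success probability exceeds $2/3$. ∎

## C Appendix for Section 4

### C.1 Proof of Theorem 4

A Label Cover instance is a biregular bipartite graph on $(V,W)$ with a map $\pi_{vw}:\Sigma\to\Gamma$ on each edge. A labeling $\ell$ satisfies the edge if $\pi_{vw}(\ell(v))=\ell(w)$. We use the following standard theorem [ALMSS98, Raz98, Fei98].

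> There is an absolute constant $c_0$ such that, for every fixed $\gamma\in(0,1/2]$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges, even when $|\Sigma|,|\Gamma|\le\gamma^{-c_0}$.

In case (a), put $b=\mu+1$. In both cases, set
$$k=2b^2,\qquad M=2kbL,\qquad\gamma=\frac1{k^2M^2L}.$$
Since $L\ge10$, we have $L\le2\mu<2b\le k$. Consequently $|\Sigma|=b^{O(1)}$. By taking disjoint copies of the instance, we may assume $N:=|V|\ge4k^2$.

**The objective.** A *test* consists of a uniform $w\in W$, independent uniform neighbors $v_1,\dots,v_k$ of $w$, and a uniform map $\omega:\Gamma\to[k]$. Each $v_j$ is uniform in $V$. The test defines the set
$$Y=\{(v_j,a):j\in[k],\ a\in\Sigma,\ \omega(\pi_{v_jw}(a))=j\}\subseteq V\times\Sigma .$$
Let $f(S)=\Pr[S\cap Y\ne\emptyset]$ and $\tau=1$. There are polynomially many tests, so $f$ is an explicit coverage function.

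**The attributes.** For each of the $r$ attributes, draw $J=\lfloor N/(4k^2)\rfloor$ independent tests in sequence. Keep a test if none of its vertices $v_j$ occurred in an earlier test of that attribute. The sets $Y$ of the kept tests are disjoint. Make each of them a group with $q=1/N$. All other elements form one further group with $q=1$. All lower proportions are zero.

Finally, add $\lceil\beta'N\rceil$ dummy elements to each of the at most $(J+1)^r$ cells. Dummies do not affect $f$. The construction takes polynomial time because $r$ and $\varepsilon$ are fixed.

**Completeness.** Let $\ell$ satisfy every edge, and put $O=\{(v,\ell(v)):v\in V\}$. Every test set contains exactly one element of $O$, namely the one at $v_j$ for $j=\omega(\ell(w))$. So $f(O)=1$ and $O$ is fair. Hence $|OPT|\le N$, and the instance is $\beta'$-rich.

**Soundness.** Now suppose that every labeling satisfies at most a $\gamma$ fraction of the edges. Call $S\subseteq V\times\Sigma$ a *candidate* if $|S|\le bN$ and $f(S)\ge1-\varepsilon$. This notion does not depend on the sampled attributes. Write $S_v=\{a:(v,a)\in S\}$ for the list of $v$.

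A tuple $(w,v_1,\dots,v_k)$ is *good* for $S$ if the $k$ sets $\pi_{v_jw}(S_{v_j})$ are pairwise disjoint. It is *heavy* if, in addition, their total size $m$ is at least $k\mu$.

**Lemma 6.** *For every candidate $S$, a random tuple is heavy with probability at least $1-2/L$. For every heavy tuple,*
$$\Pr_\omega[|S\cap Y|\ge b]\ge p_0:=\frac{e^{-h(b,\mu)}}{11b}.$$

*Proof.* By Markov's inequality, some $|S_{v_j}|$ exceeds $M$ with probability at most $kb/M=1/(2L)$.

Let $\alpha$ be the probability that $S_{v_1}$ and $S_{v_2}$ both have size at most $M$ and their projections intersect. Label each $v$ with a uniform element of $S_v$. Label each $w$ by choosing a uniform neighbor and projecting a fresh uniform element of that neighbor's list. Use arbitrary labels when a list is empty. This labeling satisfies at least an $\alpha/M^2$ fraction of the edges in expectation, so $\alpha\le\gamma M^2$. A union bound over pairs shows that the tuple fails to be good with probability at most
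$$\frac1{2L}+\frac{k^2}2\gamma M^2=\frac1L .$$

For a good tuple, let $X$ count the pairs $(j,\sigma)$ with $\sigma\in\pi_{v_jw}(S_{v_j})$ and $\omega(\sigma)=j$. Disjointness gives $X\sim\mathrm{Bin}(m,1/k)$. Moreover $|S\cap Y|\ge X$, and $S\cap Y=\emptyset$ when $X=0$. Therefore
$$\mathbb E\big[(1-1/k)^m\,\mathbf 1_{\rm good}\big]\le1-f(S)\le\varepsilon .$$
By Markov's inequality, the tuple is good with $(1-1/k)^m>\varepsilon L$ with probability at most $1/L$. Since $-\ln(1-1/k)\le1/(k-1)$ and $k\ge L$, every other good tuple has
$$m\ge(k-1)(L-\ln L)\ge k\mu .$$
This proves the first claim.

For a heavy tuple,
$$\Pr[X\ge b]\ge\Pr[\mathrm{Bin}(k\mu,1/k)=b]\ge\Big(1-\frac{b^2}{k\mu}\Big)\frac{\mu^b}{b!}\,e^{-\mu k/(k-1)}\ge\frac14\cdot\frac{e^{-\mu}\mu^b}{b!}.$$
The bound $b!\le eb\,(b/e)^b$ gives the second claim. ∎

*Case (a).* For any candidate, Lemma 6 gives
$$k|S|/N\ge\mathbb E\,m\ge(1-2/L)k\mu .$$
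Hence $|S|\ge(\mu-2)N>\beta N$.

*Case (b).* Fix a candidate $S$ and expose the $rJ$ tests in order. Given the past, a test is discarded with probability at most $k\cdot kJ/N\le1/4$. Its tuple is heavy with probability at least $3/4$. Neither event depends on $\omega$. So, with conditional probability at least $p_0/2$, the test creates a group containing at least $b$ elements of $S$. As $J\ge N/(8k^2)$, the probability that this never happens is at most
$$\exp\big(-rp_0N/(16k^2)\big).$$
Choose the absolute constant $C$ so that $b^C\ge176\,b\,k^2|\Sigma|$. The hypothesis $r\ge b^Ce^{h(b,\mu)}$ then makes this probability at most $e^{-N|\Sigma|}$.

There are at most $2^{N|\Sigma|}$ candidates. So, with probability at least $0.9$, every candidate has at least $b$ elements in some group with $q=1/N$. However, a fair set of size at most $\beta N$ has at most $\beta<b$ elements in each such group.

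**Conclusion.** Deleting the dummies from a set of size at most $\beta N$ and value at least $1-\varepsilon$ leaves a candidate. In both cases, then, with probability at least $0.9$ no such set is fair. For a satisfiable instance, a $(\beta,1-\varepsilon)$-bicriteria algorithm finds a fair set of this size and value with probability at least $2/3$. Running it under a polynomial time limit and checking its output decides an NP-hard problem with bounded error. ∎

### C.2 Proof of Corollary 5

Throughout, $L$ exceeds a sufficiently large absolute constant, and all implied constants are absolute.

For the upper bound, put $a=(\lambda/L)B$ and $b=\lceil(1+3\zeta)a\rceil\le2a$. By homogeneity, $h(a,\lambda)=(\lambda/L)\ln r\ge\ln r$. Inequality (2) gives
$$h(b,\lambda)\ge\ln r+\tfrac94\zeta^2a\ge\ln r+\tfrac94\ln L\ge\ln(3r\lambda).$$
Thus $\beta(r,\varepsilon)\le b=(1+O(\zeta))B$. Theorems 1 and 3 supply the algorithm.

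For the lower bound, put $a=(\mu/L)B$, so that $h(a,\mu)\le\ln r$. Let $b=\lfloor a-\sqrt{2Ca\ln a}\rfloor$. Since $a\ge\mu\ge L/2$, we have $b=(1-O(\zeta))B$.

If $b\le\mu$, Theorem 4(a) excludes every ratio below $b-2$. If $b>\mu$, inequality (2) gives
$$h(b,\mu)\le h(a,\mu)-\frac{(a-b)^2}{2a}\le\ln r-C\ln b,$$
and Theorem 4(b) excludes every ratio below $b$. ∎

## D Limitations

Richness asks that every permitted combination of attribute values be populated, which is restrictive when $r$ is large. It is used only for padding, and Theorems 2 and 3 do not need it.

It cannot simply be dropped. Take an instance of maximum coverage with budget $k$, and add a group consisting of one worthless element, with lower proportion $1/(k+1)$. Every fair set then contains at most $k$ useful elements. By [Fei98], reaching $(1-\varepsilon)\tau$ is NP-hard for every fixed $\varepsilon<1/e$, whatever the size ratio.

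Our bounds determine the leading term of the optimal ratio. For fixed $r\ge2$, the algorithm gives $L+O_r(\sqrt{L\ln L})$, and we do not know whether $L+O_r(1)$ is achievable. We have not optimized the polynomial running time.
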